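\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dd}{\mathsf d}
\newcommand{\CC}{\mathsf C}
\newcommand{\eps}{\varepsilon}
\newcommand{\tg}{\tilde g}
\newcommand{\tb}{\tilde b}
\newcommand{\bb}[1]{[\![#1]\!]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{THE EXACT SECOND-ORDER MINIMAX RISK FOR DENSITY ESTIMATION IN SOBOLEV CLASSES OF SMOOTHNESS $\beta>1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
For densities on the real line of known Sobolev smoothness $\beta>1$, integer or not, we determine the asymptotically exact amount by which the minimax $L_2$-risk lies below Pinsker's bound. Relative to that bound, the gap is equivalent to a constant times $n^{-1/2}$ for $1<\beta<3$, times $(\ln n/n)^{1/2}$ for $\beta=3$, and times $n^{-(\beta+1)/(3\beta-1)}$ for $\beta>3$. The constants are expressed through an explicit integral and the value of a convex program. They balance a James--Stein effect against the failure of the Gaussian approximation.
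\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations with a density in
\[
\mathcal S_\beta(L)=\Big\{f\ge0:\ \int_{\mathbb R} f=1,\ \frac1{2\pi}\int|\omega|^{2\beta}|\widehat f(\omega)|^2d\omega\le L\Big\}.
\]
The minimax mean integrated square error is one of the few nonparametric risks with known exact asymptotics:
\begin{equation}\label{pinsker}
\mathcal R_n:=\inf_{\widetilde f_n}\sup_{f\in\mathcal S_\beta(L)}E_f\|\widetilde f_n-f\|_2^2=\gamma(\beta,L)\,n^{-\frac{2\beta}{2\beta+1}}(1-\delta_n),\qquad 0\le\delta_n\to0,
\end{equation}
where $\gamma(\beta,L)=(2\beta+1)\big(\frac{\beta}{\pi(2\beta+1)(\beta+1)}\big)^{2\beta/(2\beta+1)}L^{1/(2\beta+1)}$. The constant is Pinsker's \cite{pin}. It was carried over to densities by Efroimovich and Pinsker \cite{ep}, Golubev \cite{gol} and Schipper \cite{sch}. Dalelane \cite{dal} treated non-integer $\beta>1/2$, and Efromovich \cite{ef1,ef2} the smaller indices. The bound can also be attained adaptively \cite{rig,ef1}.

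On the line, (\ref{pinsker}) has a peculiar feature. A kernel estimator meets the bound at every $n$, whereas the lower bound in \cite{dal} is approached by densities that spread over a growing interval, there of length of order $\ln n$. First-order theory does not say how far a least favorable density should spread, nor how much the best estimator gains over the bound. Both are questions about $\delta_n$. We find $\delta_n$, with its constant, for every $\beta>1$.

Two constants are needed. Put
\[
a=|\omega|^\beta,\qquad b=\min(a,1),\qquad k=1-b,\qquad \dd=(a^2-1)_+^{1/2},\qquad [\phi]=\frac1{2\pi}\int\phi(\omega)\,d\omega .
\]
Let $\mathcal H$ be the Hilbert space of even real functions on $[-1,1]$ with squared norm $[\phi^2/b]$. For a bounded nonnegative symmetric form $P$ on $\mathcal H$ let
\[
P^\circ(e,f)=P(e,f)-[k^2ef],\qquad \Sigma(f)=P(f,f)+[(1-k^2)f^2],\qquad J(P)=\sum_i\sup_{f\ne0}\frac{P^\circ(e_i,f)^2}{\Sigma(f)},
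\]
where $(e_i)$ is an orthonormal basis. This is a squared Hilbert--Schmidt norm, so the basis is immaterial, and $J$ is convex. The first constant is
\begin{equation}\label{j}
j_\beta=2\inf\{J(P):\ P(b,b)=0\}.
\end{equation}
The choices $f=b$ and $P^\circ(e,f)=-[k^2be][k^2bf]/[k^2b^2]$ give, with integrals over $[-1,1]$,
\[
\frac{2[b^3k^4]}{[b^2(1-k^2)]}\le j_\beta\le\frac{2[b^3k^4][b^2k^4]}{[b^2k^2]\,[b^2k^2(1-k^2)]};\qquad\text{for instance } 0.03<j_2<0.12 .
\]

For the second constant, consider triples with $\omega_1+\omega_2+\omega_3=0$. Write $k_i=k(\omega_i)$ etc., and $\bb t=(2\pi)^{-2}\iint t\,d\omega_2d\omega_3$. Let $\Omega$ be the set of triples with no $\omega_i\in\{0,\pm1\}$ and at most one $|\omega_i|>1$. On $\Omega$ put, with $0/0=0$ and $\varpi_2,\varpi_3$ defined by permutation,
\[
\varpi_1=\frac1{b_2b_3}\Big(1+\frac{\dd_1^2}{k_2k_3}\Big),\qquad \tau^*=\frac{\varpi_1k_2k_3+\varpi_2k_1k_3+\varpi_3k_1k_2}{\varpi_1+\varpi_2+\varpi_3}.
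\]
With $\alpha=\frac14[b'^2/b]=\frac{\beta^2}{4\pi(\beta-1)}$ and $p=\min\big(1,\frac{\beta+1}{2\beta-2}\big)$, let
\begin{equation}\label{c}
c_\beta=\tfrac12\bb{1_\Omega\,\varpi_1(k_2k_3-\tau^*)^2}\quad(1<\beta<3),\qquad
c_\beta=\frac{\alpha^p\,\Gamma(p+\frac12)\Gamma(1-p)}{2\pi^{3/2}}\quad(\beta>3).
\end{equation}

\begin{theorem}\label{main}
For fixed $\beta>1$ and $L>0$, as $n\to\infty$,
\[
\delta_n\sim\begin{cases}
\dfrac{2\pi(\beta+1)}{\beta}\Big(\dfrac{(1+j_\beta)c_\beta}{n}\Big)^{1/2},&1<\beta<3,\\[3mm]
\Big(\dfrac{(1+j_3)\ln n}{n}\Big)^{1/2},&\beta=3,\\[3mm]
\dfrac{\pi(3\beta-1)}{\beta}\;c_\beta^{\frac{2\beta-2}{3\beta-1}}\Big(\dfrac{1+j_\beta}{n}\Big)^{\frac{\beta+1}{3\beta-1}},&\beta>3.
\end{cases}
\]
\end{theorem}

The mechanism is as follows. Suppose that the density is roughly flat, with $\lambda$ observations per bandwidth. In suitable units, knowing the total mass saves the statistician $\lambda$. Knowing that the Sobolev constraint holds surely, and not only on average, saves another $j_\beta\lambda$. Nature therefore wants to spread the density. But the noise level depends on the density itself, and a quadratic correction exploits this with a gain that grows as $\lambda$ decreases. For $\beta<3$ all frequencies contribute to this gain; for $\beta\ge3$ the low frequencies dominate. The balance fixes the width of our least favorable densities, which is of order $n^{3/10}$ for $\beta=2$.

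Second-order minimax theory goes back to Levit \cite{lev} and Bickel \cite{bic}. The closest nonparametric results we know concern Gaussian ellipsoids \cite{bl} and distribution functions \cite{gl}; see \cite{ab} for recent work on Pinsker's theorem on unbounded domains. We know of no published evaluation of $\delta_n$. Asymptotic equivalence \cite{nus} cannot supply it, because $c_\beta$ measures a departure from white noise. From \cite{sch,dal} we take the widening plateau and the use of the van Trees method \cite{gil}. The first correction in the upper bound adapts the idea of James and Stein \cite{js}, and the moment identities are in the spirit of Stein \cite{ste}.

We do not treat $\beta\le1$ or adaptation. The optimal estimator is obtained through the minimax theorem and is not in closed form. Section 2 derives the two bounds from auxiliary statements, which are proved in Section 3.

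\section{Minimax bounds}

A function $\phi$ of $\omega$ placed before a function or measure acts as a Fourier multiplier with kernel $\check\phi$. Likewise $t(\cdot,\cdot)$ is the bilinear multiplier with symbol $t(\omega_2,\omega_3)$. A symbol is \emph{nice} if it is smooth, compactly supported and zero near $0$ and $\pm1$. The norm $\|\cdot\|$ is that of $L_2$, and ``w.o.p.'' means outside an event of probability $O(n^{-K})$ for every $K$. Such events will be ignored, since all variables concerned have moments bounded by powers of $n$.

Let $\ell=[kb]$, $h=(\ell/nL)^{1/(2\beta+1)}$ and $u(x)=nhf(hx)$. The class becomes
\[
\mathcal U_n=\{u\ge0:\ \textstyle\int u=n,\ \|au\|^2\le n\ell\},
\]
the loss is multiplied by $n^2h$, and Pinsker's bound becomes $n[k]=n\beta/(\pi(\beta+1))$. Put
\[
\xi=\sum_i\delta_{X_i/h},\qquad \nu=\xi-u,\qquad r=u-k\xi=bu-k\nu=b\xi-\nu .
\]
Here $k\xi$ is the minimax kernel estimator, with risk $n[k^2]-\|ku\|^2/n+\|bu\|^2$. For a prior $\Pi$ let $m=E[r\,|\,\xi]$. Its Bayes risk is $n[k]-D(\Pi)$, where
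\begin{equation}\label{D}
D(\Pi)=\frac1nE\|ku\|^2+E(n\ell-\|au\|^2)+E\|\dd u\|^2+E\|m\|^2 .
\end{equation}
Estimators may be restricted to a ball of $L_2$. They then form a weakly compact convex set on which each risk is convex and lower semicontinuous. By the minimax theorem \cite{sio}, the minimax risk over any subset of $\mathcal U_n$ is the supremum of the Bayes risks of finitely supported priors.

Set $c_3=9\ln n/(64\pi^2)$ and
\[
\lambda=\Big(\frac{c_\beta n}{1+j_\beta}\Big)^{1/(1+p)},\qquad N=\frac n\lambda,\qquad D_*=\Big(1+\frac1p\Big)(1+j_\beta)\lambda .
\]
Theorem \ref{main} states that $n[k]\delta_n\sim D_*$. For $\beta<3$ we have $N\asymp\lambda$. For $\beta\ge3$ we have $N\ln n=O(\lambda)$ and $\lambda=O(N^2)$. Let
\[
\Phi(t)=\big[\big((b^2+\alpha\omega^2/t)^{1/2}-b\big)1_{|\omega|<1}\big].
\]
The substitution $\omega=(\alpha/t)^{1/(2\beta-2)}y$ leads to a beta integral if $\beta>3$ and to a logarithm if $\beta=3$. It gives
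\begin{equation}\label{Phi}
2n\Phi(\lambda)\sim(1+j_\beta)\lambda/p,\qquad -2n\Phi'(\lambda)\to1+j_\beta\qquad(\beta\ge3).
\end{equation}

\begin{theorem}[upper bound for the risk]\label{up}
For $\beta>1$, $\ \liminf n[k]\delta_n/D_*\ge1$.
\end{theorem}

There are three steps: 1) removal of atypical densities from the prior; 2) a correction of James--Stein type; 3) a correction orthogonal to the first, which uses the dependence of the noise on $u$.

For an $L_2$-valued statistic $\Psi$ let $\mathcal G(\Psi)=2E\ip r\Psi-E\|\Psi\|^2$. This is the gain of $k\xi+\Psi$ over $k\xi$, and $\mathcal G(\Psi)\le E\|m\|^2$. Call a sequence of priors on $\mathcal U_n$ \emph{hard} if $D(\Pi_n)=O(\lambda)$. Then $U:=E\|u\|^2=O(n\lambda)$ and
\begin{equation}\label{D2}
D(\Pi_n)\ge U/n+E\|\dd u\|^2+E\|m\|^2-o(\lambda).
\end{equation}
Let $\mathcal W$ be the set of compactly supported Lipschitz symbols with real kernels. These kernels are bounded and integrable. For $\phi=b\psi$ with $\psi\in\mathcal W$ even, put
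\[
Q_\phi=\ip u{b\phi u}-n[k\phi],\qquad \widehat Q_\phi=\ip\xi{b\phi\xi}-n[\phi].
\]
A hard sequence is \emph{regular} if, uniformly on the supports, $Q_\phi=o(n)$ for each such $\phi$ and $\|\psi bu\|_4=o(\sqrt n)$ for each $\psi\in\mathcal W$.

\begin{lemma}\label{reg}
A hard sequence can be made regular by conditioning, with an increase of $D$ by at most $o(\lambda)$.
\end{lemma}

\begin{lemma}\label{JS}
Let the priors be regular and $\eps>0$. Along a subsequence there is a finite sum $\Psi_1=n^{-1}\sum_i\widehat Q_{f_i}\,e_i\xi$, with fixed nice even $e_i,f_i$ supported in $[-1,1]$, such that $\mathcal G(\Psi_1)\ge j_\beta U/n-\eps\lambda$.
\end{lemma}

Call a function $\Lambda$ an \emph{$\eps$-envelope} of $u$ if
\[
\Lambda\ge\max(u,\eps\lambda),\qquad \Lambda(x)\le\Big(1+\frac{|x-y|}{\ln n}\Big)^2\Lambda(y),\qquad \|\Lambda-\eps\lambda\|^2\le(1+\eps)\|u\|^2+\eps n\lambda .
\]

\begin{lemma}\label{skew}
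Let the priors be regular and $\eps>0$. If $\beta\ge3$, assume that all $u$ in the support of $\Pi_n$ have a common $\eps$-envelope. Then there is a statistic $\Psi_2$ with $E\ip{\Psi_1}{\Psi_2}=o(\lambda)$ and, for large $n$,
\[
\mathcal G(\Psi_2)+E\|\dd u\|^2\ge D_*-(1+j_\beta)U/n-C\eps\lambda .
\]
Here $C$ depends only on $\beta$ and the bound for $D(\Pi_n)/\lambda$.
\end{lemma}

\begin{lemma}\label{pilot}
Let $\beta\ge3$. From $\lfloor\eps\lambda\rfloor$ observations one can construct a function, with countably many possible values, that is w.o.p.\ an $\eps$-envelope of $u$, uniformly on $\mathcal U_n$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{up}]
Let $\beta<3$. Only priors with $D(\Pi_n)\le D_*$ matter, and by Lemma \ref{reg} we may take them regular. Insert $E\|m\|^2\ge\mathcal G(\Psi_1+\Psi_2)$ into (\ref{D2}). The terms in $U$ cancel, and $D(\Pi_n)\ge D_*-C\eps\lambda$ along a further subsequence of any subsequence.

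For $\beta\ge3$ the same argument bounds the minimax risk over all $u$ with a given $\eps$-envelope by $n[k]-D_*+C\eps\lambda$, uniformly in the envelope. Set aside a pilot sample as in Lemma \ref{pilot}. This changes Pinsker's bound by a factor $1+O(\eps\lambda/n)$. Now let $\eps\to0$.
\end{proof}

The lower bound also has three steps: 1) construction of a prior for which $\sqrt u$ is nearly Gaussian; 2) a correction that puts $u$ just inside the Sobolev ball; 3) evaluation of the posterior mean by integration by parts.

\begin{lemma}\label{T}
For each $\eps>0$ there is an operator $T\phi=\phi+\sum_{i=1}^K t_i[\phi_i\phi]$ on $L_2[-1,1]$ with the following properties. The $t_i,\phi_i$ are bounded, even and real, and the $t_i$ vanish near $0,\pm1$. Moreover $T^*(kb)=0$, and $P_T(e,f)=[T^*(ke)\,T^*(kf)]$ satisfies $2J(P_T)\le j_\beta+\eps$.
\end{lemma}

Fix such a $T$ and a nice even $t_0$ with $[kbt_0]=\ell/2$. Fix a smooth, real, even, symmetric symbol $\theta(\omega_2,\omega_3)$, compactly supported in $\Omega\cap\{|\omega_2|,|\omega_3|<1\}$, with $\theta=0$ if $\beta\ge3$. Write $\theta_1=\theta(\omega_2,\omega_3)$, $\theta_2=\theta(\omega_1,\omega_3)$, $\theta_3=\theta(\omega_1,\omega_2)$. Choose $\beta/(\beta+1)<\vartheta<\min(1,\beta/2)$ and then a sufficiently small $\iota>0$. Put
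\[
\tb=(b^2+\alpha\omega^2/\lambda+N^{-2\vartheta})^{1/2},\quad R=(k/\tb)^{1/2},\quad A=(k\tb)^{1/2},\quad W=N^{1-\iota},\quad W_1=N^{1/2-\iota}.
\]
In limiting expressions, $R$ and $A$ stand for their limits $(k/b)^{1/2}$ and $(kb)^{1/2}$.

Let $w_0$ equal $\sqrt{\lambda'}$ on $I=[0,N]$ and fall to zero within distance $W$, following a fixed smooth profile. Add to it $n^{-1}$ times a fixed nonzero real Schwartz function with spectrum in $3\le|\omega|\le4$. This last term only serves to ensure $\|w\|\ge c/n$ below, and is negligible elsewhere. Let $\chi$ be the indicator of $I'=[-2W,N+2W]$, smoothed at scale $W_1$ by a Schwartz probability density with spectrum in $[-\frac12,\frac12]$. With $g$ Gaussian white noise, define
\[
\tg=\chi g,\qquad v_1=R\tg,\qquad s^1_\phi=N^{-1/2}\big(\ip\tg{\phi\tg}-E\ip\tg{\phi\tg}\big),
\]
\[
v_*=\lambda^{-1/2}\theta(\tg,\tg)+\frac1{2\sqrt N}\sum_{i=1}^K s^1_{\phi_i}\,t_iv_1+\zeta\,t_0v_1,\qquad v=v_1+v_*,
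\]
\begin{equation}\label{prior}
w=w_0+v/2,\qquad \mu=n/\|w\|^2,\qquad u=\mu w^2 .
\end{equation}
The level $\lambda'$ is fixed by $\|w_0\|^2+E\|v_1\|^2/4=n$, and the scalar $\zeta$ is chosen next. For this prior, orders of random quantities refer to mean square, and $F\approx F'$ means $E\|F-F'\|^2=o(\lambda)$.

\begin{theorem}\label{member}
Let $\beta>1$. There is a polynomial $\zeta=o(N^{-1/2})$ in $g$, of bounded degree, such that $n\ell-o(\lambda)\le\|au\|^2\le n\ell$ w.o.p. Moreover $E\|u\|^2\sim n\lambda$ and
\begin{equation}\label{pen}
E\|\dd u\|^2\le2N\bb{\dd_1^2(\tfrac14R_2R_3+\theta_1)^2}+o(\lambda).
\end{equation}
\end{theorem}

Put $z=\nu/w$, $z_0=1_I\nu/\sqrt\lambda$ and $s^2_\phi=N^{-1/2}\ip{\phi\tg}{z_0}$. Given $g$, the variable $\ip zF$ is centered with variance at most $\mu\|F\|^2$. Let $\dot v$ be the derivative of $v$ in $g$. The gradient of the log-likelihood is $\dot v^*z$. Gaussian integration by parts therefore gives, for the vector fields $V(g,\xi)$ used below,
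\begin{equation}\label{null}
E[\mathcal N(V)\,|\,\xi]=0,\qquad \mathcal N(V)=\operatorname{div}V-\ip gV+\ip{\dot vV}z .
\end{equation}
This is the identity behind the van Trees inequality. In what follows, colons denote centering.

\begin{lemma}\label{res}
We have $m\approx E[\rho_1+\rho_2+\rho_3\,|\,\xi]$, where
\begin{gather*}
\rho_1=\sqrt{\lambda/N}\;1_I\sum_{i=1}^K\Big(\tfrac12s^1_{\phi_i}\,t_i(A\tg+kz_0)+s^2_{Rt_i}\,\phi_iA\tg\Big),\\
\rho_2={:}q^{(1)}(\tg,\tg){:}+q^{(2)}(z,\tg),\qquad \rho_3=\sqrt\lambda\,1_I\,(b-\tb)v_1,\\
q^{(1)}=b_1\theta_1-\tfrac14(b_2+b_3-b_1)R_2R_3,\qquad q^{(2)}=2A_1\theta_2-\tfrac12(k_1-k_2)R_3 .
\end{gather*}
If $\beta<3$, then $\rho_3\approx0$, and $q^{(1)}$, $q^{(2)}$, $\dd_1R_2R_3$ converge in $L_2$. If $\beta\ge3$, then $E\|\rho_2+\rho_3\|^2\le2n\Phi(\lambda)+o(\lambda)$ and the right side of (\ref{pen}) is $o(\lambda)$.
\end{lemma}

\begin{lemma}\label{cond}
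Let $m_i=E[\rho_i\,|\,\xi]$. Then $E\|m_1\|^2\le(2J(P_T)+o(1))\lambda$ and $E\ip{m_1}{\rho_2+\rho_3}=o(\lambda)$. If $\beta<3$, then $E\|m_2\|^2=2N\bb{q^2/(b_2b_3)}+o(\lambda)$, where $q$ is the limit of $A_2A_3q^{(1)}+b_2A_3q^{(2)}$, symmetrized in $(\omega_2,\omega_3)$.
\end{lemma}

\begin{theorem}[lower bound for the risk]\label{low}
For $\beta>1$, $\ \limsup n[k]\delta_n/D_*\le1$.
\end{theorem}

\begin{proof}
The prior (\ref{prior}) lies in $\mathcal U_n$ w.o.p. By (\ref{D}), Theorem \ref{member} and Lemmas \ref{res} and \ref{cond},
\[
n[k]\delta_n\le(1+j_\beta+\eps)\lambda+E\|\dd u\|^2+E\|m_2+m_3\|^2+o(\lambda).
\]
For $\beta\ge3$, Lemma \ref{res} and (\ref{Phi}) finish the proof. For $\beta<3$, multiplying out with $AR=k$ gives $q=\frac12(k_2k_3-\tau)$, where
\[
\tau=\tau_0-2(b_1A_2A_3\theta_1+A_1b_2A_3\theta_2+A_1A_2b_3\theta_3),\qquad \tau_0=\tfrac12(k_1k_2+k_1k_3+k_2k_3-k_1k_2k_3).
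\]
So $q=0$ almost everywhere off $\Omega$, and $q=A_2A_3(\frac14R_2R_3+\theta_1)$ where $|\omega_1|>1$. Hence
\[
E\|\dd u\|^2+E\|m_2\|^2\le\tfrac12N\bb{1_\Omega\,\varpi_1(k_2k_3-\tau)^2}+o(\lambda).
\]
The integral is finite for $\theta=0$ by Lemma \ref{res}; in particular $c_\beta<\infty$. By the choice of $\theta$ we can realize $\tau=\tau_0+\varsigma(\tau^*-\tau_0)$, for any smooth even cutoff $0\le\varsigma\le1$ that is symmetric in the three frequencies and compactly supported in $\Omega$. As $\varsigma\uparrow1_\Omega$, the coefficient of $N$ tends to $c_\beta$ by dominated convergence. Finally, $(1+j_\beta)\lambda+c_\beta N=D_*$.
\end{proof}

Theorems \ref{up} and \ref{low} together give Theorem \ref{main}.

\section{Remaining proofs}

We first consider arbitrary hard priors. Splitting $\int|\widehat u|$ at $|\omega|=n^{-1/(2\beta+1)}$ gives $\|u\|_\infty\le Cn^{2\beta/(2\beta+1)}$ on $\mathcal U_n$. For $\psi\in\mathcal W$, the norms $Z=\|\psi\nu\|_2$ and $Z=\|\psi\nu\|_4$ are suprema of empirical processes with bounded envelope and variance at most $C\|u\|_\infty$. Talagrand's inequality \cite{blm} gives
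\[
P(|Z-EZ|>t)\le C\exp\big(-t^2/C(\|u\|_\infty+EZ+t)\big).
\]
Also $E_u\|\psi\nu\|_4^4\le C(\|u\|^2+n)$. With polarization, and Bernstein's inequality for the linear term of $\widehat Q_\phi$, we get w.o.p., uniformly on $\mathcal U_n$,
\begin{equation}\label{conc}
\|\psi\nu\|_4=o(\sqrt n),\qquad\|\psi\nu\|^2=n[|\psi|^2]+o(n),\qquad\widehat Q_\phi=Q_\phi+o(n).
\end{equation}

A \emph{field} is a function $F_i=\psi_ibu+\psi_i'\nu$ with $\psi_i,\psi_i'\in\mathcal W$. Put $c_{il}=[\psi_i\overline{\psi_l}kb+\psi_i'\overline{\psi_l'}]$. The next lemma shows that every regular prior looks Gaussian up to fourth moments.

\begin{lemma}\label{mom}
For hard priors, $E\int F_1^4=O(n\lambda)$ and $EQ_\phi^2=O(n\lambda)$. For regular priors, up to errors $o(n\lambda)$,
\begin{gather}
E\int uF_1F_2=Uc_{12},\qquad E\int F_1F_2F_3F_4=U(c_{12}c_{34}+c_{13}c_{24}+c_{14}c_{23}),\label{wick}\\
E\widehat Q_\phi\widehat Q_{\phi'}=EQ_\phi Q_{\phi'}+2U[(1-k^2)\phi\phi'],\qquad E\widehat Q_\phi\ip r{\phi'\xi}=EQ_\phi Q_{\phi'}-2U[k^2\phi\phi'].\label{QQ}
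\end{gather}
\end{lemma}

\begin{proof}
Let $M=n\lambda+\sum_iE\int(\psi_ibu)^4$. For $\kappa\in L_1$ we have $\|\kappa*u-u\int\kappa\|^2\le\eps\|u\|^2+C_\eps n$. Hence, given $u$, the covariance of $\psi\nu(x)$ and $\psi'\nu(x)$ is $[\psi\overline{\psi'}]u(x)$, up to a function of expected squared norm $o(n\lambda)$. The third and fourth cumulants are bounded by $\kappa*u$ for some $\kappa\in L_1$. So in (\ref{wick}) we may replace each $\psi'_i\nu(x)$ by $\sqrt{u(x)}Z_i$, with error $o(M)$. Here $(Z_i)$ is Gaussian, independent of $u$, with covariances $[\psi_i'\overline{\psi_l'}]$.

The fields $\psi_1r$ and $\eta_i=\psi_ib\xi$ have covariance coefficient zero. Since $\eta_i$ is band-limited, $\|\eta_i\|_\infty\le\delta\sqrt n$ w.o.p., with $\delta=O(1)$ for hard and $\delta=o(1)$ for regular priors. Every statistic $\Psi$ satisfies
\begin{equation}\label{stein}
|E\ip r\Psi|=|E\ip m\Psi|\le C(\lambda E\|\Psi\|^2)^{1/2}.
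\end{equation}
Apply this to the filtered products $\eta_2\cdot k\xi$ and $\eta_2\eta_3\eta_4$, and use $E\|k\xi-u\|^2=O(n)$. Both $E\int u\,(\psi_1r)\eta_2$ and $E\int(\psi_1r)\eta_2\eta_3\eta_4$ are then $O(\delta\sqrt{n\lambda M})+o(M)$.

After the Gaussian replacement, the first relation is the first formula of (\ref{wick}), with this error. In the second relation, that formula evaluates every term except $E\int\prod\psi_ibu$. Wick's rule assigns zero to the whole product, so the remaining term obeys Wick's rule too. Taking all $\psi_i$ equal gives $M=O(n\lambda)$, and (\ref{wick}) follows.

Given $u$, both $\widehat Q_\phi$ and $\ip r{\phi\xi}$ have mean $Q_\phi+O(\sqrt n)$. Up to terms with a factor $1/n$, the linear parts of their Hoeffding decompositions are $\ip\nu{2b\phi u}$ and $\ip\nu{(2b-1)\phi u}$. The quadratic parts have symbols $b\phi$ and $-k\phi$. By (\ref{wick}), the two expected conditional covariances are
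\[
U[(4bk+2b^2)\phi\phi']\qquad\text{and}\qquad U[(2k(2b-1)-2bk)\phi\phi'],
\]
which gives (\ref{QQ}). For hard priors these covariances are still $O(n\lambda)$. Then (\ref{stein}) with $\Psi=\widehat Q_\phi\,\phi\xi$ gives $EQ_\phi^2\le Cn\lambda+C(n\lambda EQ_\phi^2)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{reg}]
Let $Z(u)$ be the maximum of finitely many of the quantities $|Q_\phi|/n$ and $\|\psi bu\|_4/\sqrt n$. Its empirical version $\widehat Z$ satisfies $\widehat Z-Z=o(1)$ w.o.p., by (\ref{conc}). Lemma \ref{mom} gives $P(Z>\delta/2)\le C_\delta\lambda/n$. By the pigeonhole principle there is $t_n\in[\delta,2\delta]$ such that $\{Z\le t_n\}$ and $\{\widehat Z\le t_n\}$ differ by an event of probability $o(\lambda/n)$.

Let $\Pi_n'$ be the prior conditioned on $Z\le t_n$. On $\{\widehat Z\le t_n\}$ use its Bayes estimator, projected onto a ball of radius $C\sqrt n$ about $k\xi$; this ball contains $u$ w.o.p. Otherwise use $k\xi$. All losses are $O(n)$ w.o.p., so $D(\Pi_n)\ge(1-o(1))D(\Pi_n')-o(\lambda)$. By uniform approximation of symbols, regularity amounts to countably many conditions. A diagonal choice finishes the proof.
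\end{proof}

\begin{proof}[Proof of Lemma \ref{JS}]
Pass to a subsequence along which $U/(n\lambda)$ converges. If the limit is zero, take $\Psi_1=0$. Otherwise we may assume that $P(\phi,\phi')=\lim EQ_\phi Q_{\phi'}/(2U)$ exists on a space of symbols $b\psi$ of countable dimension. We choose this space dense for the squared norm $[\phi^2/b]$ on $\mathbb R$. We include a dense set of nice elements of $\mathcal H$, and a sequence of the cutoffs used below.

If the $e_i$ are orthonormal for this norm, then $\ip{e_i\xi}{e_l\xi}=n\delta_{il}+o(n)$ w.o.p. So (\ref{QQ}) gives
\begin{equation}\label{G1}
\mathcal G(\Psi_1)=\frac{2U}n\sum_i\big(2P^\circ(e_i,f_i)-\Sigma(f_i)\big)+o(\lambda).
\end{equation}
As $\mathcal G\le D(\Pi_n)$, a single term yields $(\Sigma(\phi)-[\phi^2])^2\le C[\phi^2/b]\,\Sigma(\phi)$. Thus $P$ is bounded and extends by continuity.

If $0\le\psi\le1$ and $\psi=1$ near $[-1,1]$, then $0\le-Q_{b\psi}\le C(n\ell-\|bu\|^2)$. So $E|Q_{b\psi}|=O(\lambda)$ by (\ref{D}), and regularity gives $EQ_{b\psi}^2=o(n\lambda)$. Letting $\psi\downarrow1_{[-1,1]}$, we find that the restriction of $P$ to $\mathcal H$ is admissible in (\ref{j}). The supremum of the sum in (\ref{G1}), over nice $e_i,f_i\in\mathcal H$, is $J(P)\ge j_\beta/2$.
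\end{proof}

\begin{proof}[Proof of Lemma \ref{skew} for $\beta<3$]
With a cutoff $\varsigma$ as in the proof of Theorem \ref{low}, let
\[
q=\tfrac12\varsigma(k_2k_3-\tau^*),\qquad q'=\frac{\dd_1\,q}{k_2k_3},\qquad \Psi_2=\frac1\lambda\sum_{i\ne l}q(\delta_{X_i/h},\delta_{X_l/h}).
\]
A direct computation gives
\[
E_u\ip r{\lambda\Psi_2}=\Big(1-\frac1n\Big)\Big(\ip{bu}{q(u,u)}-2\bb{k_1q\,|\widehat u(\omega_3)|^2}+\frac2n\ip{ku}{q(u,u)}\Big).
\]
The last term has mean $O(\lambda)$. By the definition of $\tau^*$, the symmetrization of $\varpi_1q$ over the three frequencies vanishes. Hence so does that of $b_1b_2b_3\varpi_1q=b_1q+\dd_1q'$. The cubic term therefore equals $-\ip{\dd u}{q'(u,u)}$.

By regularity the middle term is $-2n\bb{k_1qk_3/b_3}+o(n)$. Now
\[
k_1(k_2b_3+k_3b_2)=\tau'-k_2k_3,\qquad \tau'=k_1k_2+k_1k_3+k_2k_3-2k_1k_2k_3,
\]
and this expression vanishes where $\dd_1\neq0$. Since $\tau'$ and $\tau^*$ are symmetric,
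\[
-2\bb{k_1qk_3/b_3}=\bb{\varpi_1q(k_2k_3-\tau')}=\bb{\varpi_1q(k_2k_3-\tau^*)} .
\]
This tends to $c_\beta$ as $\varsigma\uparrow1_\Omega$.

The function $q(\xi,\xi)$ is an absolutely convergent superposition of products of two translated fields, and so is $q'(u,u)$. The diagonal omitted in $\lambda\Psi_2$ is a field, of squared norm $O(n)$. So (\ref{wick}) gives
\[
E\|\lambda\Psi_2\|^2+E\|q'(u,u)\|^2=2U\bb{\varpi_1q^2}+o(n\lambda)\le c_\beta U+o(n\lambda).
\]
Completing the square with $\|\dd u\|^2$, we obtain for suitable $\varsigma$
\[
\mathcal G(\Psi_2)+E\|\dd u\|^2\ge2c_\beta n/\lambda-c_\beta U/\lambda^2-\eps\lambda,
\]
which is the claimed bound.

For orthogonality, write $e_i=b\psi$, so that $e_i\xi=\psi r+\psi\nu$. By (\ref{stein}) and $\widehat Q=o(n)$, the part $\psi r$ contributes $o(\lambda)$. The part $\psi\nu$ gives the variable $\ip{\psi\nu}{\lambda\Psi_2}$, whose mean given $u$ is $O(n)$. Adding a sample point changes it by a filtered polynomial of degree two in fields, evaluated at that point. The Efron--Stein inequality \cite{blm} thus bounds its expected conditional variance by $Cn\lambda\sup\|u\|_\infty=o(n^2\lambda)$. As $E\widehat Q^2=O(n\lambda)$, this part also contributes $o(\lambda)$.
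\end{proof}

\begin{proof}[Proof of Lemma \ref{skew} for $\beta\ge3$]
Here $n=o(\lambda^2)$. Let $\Lambda$ be the envelope and $\mathcal I=E\int u'^2/\Lambda$. In this proof $o_*$ denotes $o(\mathcal I+\lambda)$. For a Schwartz kernel $\kappa$ we have $|\kappa|*u\le C\Lambda$. If $\int\kappa=0$, then
\begin{equation}\label{slow}
\|(\kappa*u)/\Lambda\|_\infty=o(1),\qquad E\int(\kappa*u')^2/\Lambda=o_* .
\end{equation}
To see this, split the symbol smoothly at $|\omega|=\delta$. By the slow variation of $\Lambda$, the low part contributes $O(\delta)$ and $O(\delta^2)\mathcal I$ respectively. The high part contributes $O_\delta(\sqrt n/\lambda)$ and $O_\delta(n/\lambda)$.

\emph{An antisymmetric correction.} Let $\varphi$ be nice, odd, real and supported in $[-1,1]$, and put $\psi_o=-i\varphi$. Let $\psi_e$ be nice, even and equal to $1$ near the support of $\varphi$. Let $\partial$ be the symbol $i\omega$, cut off smoothly to a neighborhood of $0$ disjoint from these supports. Define
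\[
H=\partial\xi/\Lambda,\qquad \mathcal A=\psi_eH\psi_o+\psi_oH\psi_e,\qquad\Psi'=\mathcal Ab\xi,
\]
where $H$ acts by pointwise multiplication. By (\ref{conc}) and (\ref{slow}), $\|H\|_\infty=o(1)$ w.o.p. For nice $\psi$ and $\eta=\psi b\xi$ we claim that
\begin{equation}\label{Heta}
E\|H\eta\|^2\le[|\psi|^2b]\,E\int(\partial u)^2/\Lambda+o_* .
\end{equation}
Write one factor $\eta$ as $\psi r+\psi\nu$. By (\ref{stein}), the first part contributes $o((\lambda E\|H\eta\|^2)^{1/2})$. For the second, expansion in conditional cumulants gives, for some Schwartz $\kappa$,
\begin{align*}
E_u\big((\partial\xi)^2\eta\,\psi\nu\big)={}&(\partial u)^2\big([|\psi|^2b]u+o(\Lambda)\big)\\
&+O\big(\Lambda|\partial u||\psi bu|+\Lambda\,(|\kappa|*u)\big).
\end{align*}
Divide by $\Lambda^2$, integrate, and use $u\le\Lambda$ to get (\ref{Heta}).

The same argument applies with $H-H(\cdot+y)$ in place of $H$. By (\ref{slow}) and the slow variation of $\Lambda$, the result is then $o_*$ for fixed $y$, with bounds growing polynomially in $y$. Hence commutators of $H$ with nice multipliers, applied to $\eta$, have expected squared norm $o_*$. So $\Psi'$ may be replaced in norm by $2H\cdot\psi_ob\xi$, and
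\[
E\|\Psi'\|^2\le4[\varphi^2b]\,\mathcal I+o_* .
\]

Since $\mathcal A$ is antisymmetric, $\ip{b\xi}{\Psi'}=0$. Therefore
\[
\ip r{\Psi'}=-\int H\,(\psi_e\nu\cdot\psi_ob\xi-\psi_o\nu\cdot\psi_eb\xi).
\]
Expand again in conditional cumulants. Pairing the noises inside the bracket gives a multiplier applied to $u$, with symbol
\[
\frac1{2\pi}\int\psi_e(\omega-y)\psi_o(y)\big(b(y)-b(\omega-y)\big)dy=-i\omega[\varphi b']+O(\omega^2).
\]
Pairing $\partial\nu$ with $\psi_e\nu$ or $\psi_o\nu$ gives a symbol that vanishes near $0$. These terms, the third cumulants and the terms with a factor $1/n$ contribute $O(n/\lambda)$. By (\ref{slow}), $E\ip r{\Psi'}=[\varphi b']\mathcal I+o_*$. Let $\varphi$ approximate $b'/(4b)$. Then $\mathcal G(\Psi')\ge(\alpha-\eps)\mathcal I-o(\lambda)$. In particular $\mathcal I\le C\lambda$, and $o_*=o(\lambda)$.

\emph{A low-frequency correction.} We work in the space of functions with spectrum in $[-1,1]$, and project $\xi$ and $\delta_x$ onto it. Let $B$ be the operator of the form $\alpha\int F'^2/\Lambda$, and put
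\[
G=(b^2+B)^{1/2}-b,\qquad\Psi''=-G\xi,\qquad\Psi_2=\Psi'+\Psi''.
\]
Operator monotonicity gives $0\le G\le\|B\|^{1/2}=O(\lambda^{-1/2})$. Since $bG+Gb+G^2=B$,
\[
\mathcal G(\Psi'')=2E\ip\nu{G\xi}-E\ip\xi{B\xi}=2E\int u(x)G(x,x)\,dx-\alpha\mathcal I+o(\lambda).
\]
To bound the diagonal, use $G=\frac2\pi\int_0^\infty t^2\big((t^2+b^2)^{-1}-(t^2+b^2+B)^{-1}\big)dt$ and
\[
(t^2+b^2+B)^{-1}(x,x)=\sup_F\Big(2F(x)-t^2\|F\|^2-\|bF\|^2-\alpha\int F'^2/\Lambda\Big).
\]
Let $F_t$ be the maximizer for the constant function $\Lambda\equiv\lambda$. Insert the inequality $F'^2/\Lambda\ge2F'F_t'/\lambda-\Lambda F_t'^2/\lambda^2$. The resulting supremum is again attained at $F_t$. Integrating in $t$ gives
\[
G(x,x)\ge\Phi(\lambda)-\kappa_n*(\Lambda-\lambda)(x),\qquad\kappa_n\ge0,\quad\int\kappa_n=-\Phi'(\lambda).
\]
By Young's inequality and the last property of the envelope,
\[
2E\int uG(x,x)\,dx\ge2n\Phi(\lambda)+2|\Phi'(\lambda)|\,(n\lambda-U-C\eps n\lambda).
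\]
By (\ref{Phi}), the right side is at least $D_*-(1+j_\beta)U/n-C\eps\lambda$.

\emph{Orthogonality.} From $bG=B-G(b+G)$ we get $E\|bG\xi\|^2=O(n/\lambda)=o(\lambda)$. The spectra of $\Psi_1$ and $\Psi'$ avoid a fixed neighborhood of $0$, so their expected inner products with $\Psi''$ are $o(\lambda)$. Finally, for $e_i=b\psi$, antisymmetry gives
\[
\ip{e_i\xi}{\Psi'}=\tfrac12\ip{b\xi}{(\psi\mathcal A-\mathcal A\psi)b\xi}.
\]
This has mean square $o(n\lambda)$ by the commutator estimate. Hence $E\ip{\Psi_1}{\Psi'}=o(\lambda)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{pilot}]
Fix $\delta\ll\eps$. By Bernstein's inequality on a grid of quantiles, the pilot estimates $\int_Su$ within $\delta\int_Su+C_\delta\lambda$, w.o.p.\ for all intervals $S$ at once. Here we use $n\ln n=O(\lambda^2)$. Choose $u_0$ from a countable $L_1$-dense subset of $\mathcal U_n$, compatible with these bounds after doubling them. Then $|\int_S(u-u_0)|\le C\delta\int_Su_0+C_\delta\lambda$.

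Convolve with a smooth compactly supported kernel of order greater than $\beta$, at a fixed scale $t\ge C_\delta/\delta$. The bias is uniformly $O(\sqrt n)=o(\lambda)$. Hence $|u-u_0|\le C\delta(\bar u_0+\lambda)$, where $\bar u_0$ is the moving average of $u_0$ at scale $t$. In particular $\|u_0\|^2\le(1+C\delta)\|u\|^2+C\delta n\lambda$. The function $u_0^*(x)=\sup_yu_0(y)(1+|x-y|/\ln n)^{-2}$ satisfies, by interpolation,
\[
\|u_0^*-u_0\|\le2\ln n\,\|u_0'\|=o(\|u_0\|+\sqrt{n\lambda}).
\]
Take $\Lambda=\eps\lambda+(1+C\delta)u_0^*$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{T}]
Take $P$ nearly optimal in (\ref{j}). Let $\mathsf p$ be the $L_2$-projection onto even step functions on a fine partition of $\{\delta\le|\omega|\le1-\delta\}$, and let $O=k^{-1}\mathsf pk$. Define
\[
P_1(f,f)=P(Of,Of)+[((1-\mathsf p)(kf))^2].
\]
Then $P_1=P_{T_1}$, where $T_1$ is a matrix square root on the step functions and the identity on their orthogonal complement. Also $P_1^\circ(e,f)=P^\circ(Oe,Of)$.

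Let $\delta\to0$, with the mesh decreasing fast enough. Then $O$ tends strongly to the identity on $\mathcal H$, and has norm at most $1+o(\delta^\beta)$ on $\mathcal H$ and on $L_2$. Since $\Sigma(f)\ge[bf^2]$,
\[
\Sigma_1(f)=\Sigma(Of)+[f^2]-[(Of)^2]\ge(1-o(1))\Sigma(Of).
\]
So $J(P_1)\le J(P)+o(1)$ and $P_1(b,b)\to0$.

Fix a nice $e_0\in\mathcal H$ with $[e_0b]=1$, and let $P_2(e,f)=P_1(e-[e_0e]b,\,f-[e_0f]b)$. This is $P_T$ for an operator of the required form. The forms $P_1$ are uniformly bounded, and $[e_0f]^2\le C\Sigma_1(f)$. By Cauchy--Schwarz, $P_2-P_1$ is a form of rank at most two that is $o((\Sigma_1(e)\Sigma_1(f))^{1/2})$. Thus $J(P_2)\le J(P_1)+o(1)$.
\end{proof}

We turn to the prior (\ref{prior}). For Hilbert-valued polynomials in $g$ of bounded degree, all moment norms are equivalent, and the mean square of the derivative is at most a constant times that of the polynomial \cite{jan}. We use both facts freely. The estimates (a)--(e) hold for every such polynomial $\zeta=o(N^{-1/2})$.

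\medskip\noindent(a) \emph{Spectrum.} We have $R^2\le N^\vartheta$, $\ \sigma^2:=[R^2]\le C\sqrt\lambda\ln n$ and $|\tb'|\le CW_1\tb$. Since $(\tb-b)^2+\tb^2-b^2=2\tb(\tb-b)$,
\begin{equation}\label{spec}
n[(\tb-b)^2R^2]+\alpha N[\omega^2R^2]\le2n[k(\tb-b)]\le2n\Phi(\lambda)+CnN^{-\vartheta(1+1/\beta)}=2n\Phi(\lambda)+o(\lambda).
\end{equation}
This is $O(\lambda)$. For $\beta<3$ the first summand is $o(\lambda)$, by dominated convergence with majorant $\omega^2/b$.

\medskip\noindent(b) \emph{Quadratic terms.} As $0\le\chi\le1$ and $\|\chi\|^2\sim N$, Hilbert--Schmidt norms give
\[
E\|{:}t(\tg,\tg){:}\|^2\le(2+o(1))N\bb{|t|^2},\qquad E\|t(z,\tg)\|^2\le(1+o(1))N\bb{|t|^2}.
\]
The mean of $t(\tg,\tg)$ is the multiplier $[t(\cdot,\omega-\cdot)]$ applied to $\chi^2$. Its spectrum lies in $|\omega|\le1/W_1$.

\medskip\noindent(c) \emph{Sizes.} We have $\lambda'=\lambda(1+O(N^{-\iota}))$ and
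\[
E\|w-\sqrt\lambda1_I\|^2=O(nN^{-\iota}),\qquad\sup_xEw(x)^2=O(\lambda),\qquad E\|v_*\|^2+E\|\dot v_*\|_{HS}^2=O(1).
\]
So $wF\approx\sqrt\lambda1_IF$ for polynomials $F$ with $\sup_xEF(x)^2=O(1/N)$. The mean square of $\|w\|^2-n$ is $O(nN^\vartheta+N^{1+\vartheta}\sigma^2)=o(n\lambda)$. Hence $\mu=1+o(N^{-1/2})$.

\medskip\noindent(d) \emph{Leibniz remainders.} For $c=a$ or $c=b$, let $\CC_c$ have symbol $c_2+c_3-c_1$, so that $c(w^2)=2w\cdot cw-\CC_c(w,w)$. Then
\begin{equation}\label{leib}
|c_2+c_3-c_1|\le C|\omega_3||\omega_2|^{\beta-1}\qquad(|\omega_3|\le|\omega_2|).
\end{equation}
Since $\beta>1$, we have $\|aw_0\|^2=O(\lambda W^{1-2\beta}+n^{-2})=o(1)$. So $w\cdot cw_0\approx0$, and likewise $\CC_c(w_0,w_0)\approx0$. By (\ref{leib}), $\CC_c(w_0,v)$ has expected squared norm $O(\lambda/W)$. That of $\CC_c(v,v_*)$ is $O(\sigma^2)$. Hence
\[
\CC_c(w,w)\approx\tfrac14\CC_c(v_1,v_1).
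\]
By (\ref{leib}) and (\ref{spec}), the symbol $(c_2+c_3-c_1)R_2R_3$ has squared $L_2$-norm at most $C[\omega^2R^2]=O(\lambda/N)$. Its supremum is $O(\lambda^{1/4})$, and it is bounded where $|\omega_1|\le1/W_1$.

\medskip\noindent(e) \emph{Boundary.} Let $A_x=\check A(x-\cdot)$ and $\epsilon(x)=\|R((1-\chi^2)A_x)\|^2+\int(1-\chi^2)A_x^2$. We claim that
\[
E\int w^2\epsilon=o(\lambda).
\]
Multiplication by $\chi^2$ is a contraction that moves frequencies by at most $1/W_1$, and $\tb$ varies by a bounded factor on that scale. So $\epsilon\le C$. Next, $A$ is bounded in $H^{1-\iota/2}$, because $\tb^{1/2}$ is bounded in $H^1(-2,2)$ and $k^{1/2}\in H^{1-\iota/2}$. Thus $\epsilon(x)\le CN^\vartheta t^{\iota-2}$ for $x\in I'$ at distance $t\ge W_1N^{\iota/2}$ from the ends of $I'$.

The interval $[-W,N+W]$ therefore contributes $O(\lambda N^\vartheta W^{\iota-1})$. The rest of $I'$ contributes $O(\sigma^2N^{1/2-\iota/2})$. Outside $I'$ we have $\int Ew^2\le C(\sigma^2W_1+\|R\|_{H^{1/2}}^2)\le C\sigma^2W_1$. All three bounds are $o(\lambda)$.

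\begin{proof}[Proof of Theorem \ref{member}]
First let $\zeta=0$. By (c) and (d), $a(w^2)=w\cdot A\tg+F$, where
\[
F\approx\sqrt\lambda1_I\big((b-\tb)v_1+av_*\big)-\tfrac14\CC_a(v_1,v_1),\qquad E\|F\|^2=O(\lambda).
\]
Hence $\|a(w^2)\|^2=\|w\cdot A\tg\|^2+2\sqrt\lambda\ip{A\tg}F+o(\sqrt{n\lambda})$. In the inner product $1_I$ may be dropped, and three kinds of terms remain.

The term with $b-\tb$ is $O(\sqrt\lambda)$, by (\ref{spec}). For the cubic forms in $\tg$, (d) shows that the third chaos has variance $O(\lambda)$ and the first has variance $O(N\sqrt\lambda)$; so these forms are $o(\sqrt n)$. The sum over $i$ gives $\frac12\sqrt n\,(s^1_{(T^*-1)kb}+o(1))$.

In $\|w\cdot A\tg\|^2$, split $(A\tg)^2$ into its mean and its centered part. Since $[A^2]=\ell+O(1/N)$, (e) shows that the mean contributes $\ell\|w\|^2+O(\lambda)$. Against the centered part, $w_0^2$ contributes $\lambda\sqrt N(s^1_{kb}+o(1))$. By Wick's formula, $w^2-w_0^2$ contributes a variable of mean square $O(n\sigma^2+N\sigma^4+N^2)=o(n\lambda)$. Altogether
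\[
\|a(w^2)\|^2=\ell\|w\|^2+\sqrt{n\lambda}\,\big(s^1_{T^*kb}+o(1)\big)=n\ell+o(\sqrt{n\lambda}),
\]
because $T^*(kb)=0$.

Now regard
\[
Z(\zeta)=\|a(w^2)\|^2/(n\ell)-\|w\|^4/n^2+N^{-3/2}
\]
as a quartic in $\zeta$ whose coefficients are polynomials in $g$. We have shown that $Z(0)=o(N^{-1/2})$. The choice of $t_0$ and (c) give $Z'(0)=1+O(N^{-\iota/2})$. The other coefficients are $O(1)$. Starting at zero, each iteration $\zeta\mapsto\zeta-Z(\zeta)$ multiplies $Z$ by $O(N^{-\iota/2})$. After a fixed number of steps, $Z(\zeta)=O(N^{-2})$ and $\zeta=o(N^{-1/2})$. Since
\[
\|au\|^2=n\ell\big(1-\mu^2(N^{-3/2}-Z(\zeta))\big),
\]
the first claim follows from the equivalence of moments.

The relation $E\|u\|^2\sim n\lambda$ follows from (c). Finally, $\dd(w_0^2)\approx0$. Also $\dd(w_0v_1)\approx0$, because $R$ vanishes outside $[-1,1]$ and $\widehat w_0$ is concentrated at scale $1/W$. So $\dd u\approx\dd(v_1^2/4+\theta(\tg,\tg))$, and (b) gives (\ref{pen}).
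\end{proof}

\begin{proof}[Proof of Lemma \ref{res}]
Apply (\ref{null}) with $V_x=w(x)\chi A_x$. Using $AR=k$ and $A\tg=\tb v_1$, we get exactly
\begin{align*}
r+\mathcal N(V_x)={}&(\mu-1)\,b(w^2)+2w\cdot bw_0-w\cdot A\big((1-\chi^2)Rz\big)\\
&+w\cdot\big((b-\tb)v_1+bv_*+A\chi\dot v_*^*z\big)\\
&-\CC_b(w,w)-\big(k(wz)-w\cdot kz\big)+\tfrac12(\dot v\chi A_x)(x).
\end{align*}
The first line is $\approx0$ by (c), (d) and (e).

In the second line, the terms containing $\zeta$ or its derivative are $\approx0$. In the others $w$ may be replaced by $\sqrt\lambda1_I$; for terms linear in $z$ we apply (c) to the conditional variance. The derivative of $s^1_\phi$ is $2N^{-1/2}\chi\phi\tg$. Moreover
\begin{equation}\label{zz}
E\big[\ip{z-z_0}F^2\,\big|\,g\big]\le\mu\int F^2\,(1-1_Iw/\sqrt\lambda)^2
\end{equation}
and $\|\chi^2-1_I\|^2=o(N)$. So the second line yields $\rho_1$, $\rho_3$ and the terms of $\rho_2$ that contain $\theta$.

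In the third line, the commutator $k(Fz)-F\cdot kz$ has conditional mean square norm at most
\[
\mu\iint\check k(y)^2(F(x-y)-F(x))^2\,dx\,dy\le C\mu\|F'\|^2 .
\]
So only the part $v_1/2$ of $w$ matters there. By (c), $\dot v_*$ is negligible in the last term. The rest of that term, less the mean of $\frac14\CC_b(v_1,v_1)$, is a multiplier applied to $\chi^2$. On $|\omega|\le1/W_1$ this multiplier tends uniformly to $\frac12[k]-\frac12[bR^2]=0$. This proves the representation of $m$.

For $\beta<3$, the remaining claims follow from (a), (\ref{leib}) and dominated convergence. For $\beta\ge3$, pairs with $|\omega_2|,|\omega_3|\ge\delta$ contribute $O_\delta(N)=o(\lambda)$. As $\omega_3\to0$, the symbols $q^{(1)}$ and $q^{(2)}$, divided by $\omega_3R_3$, behave like $\frac14b'(\omega_2)R_2$ and $\frac12b'(\omega_2)$. Domination on $|\omega_3|\le|\omega_2|$ is provided by (\ref{leib}). By (b) and the symmetry of $q^{(1)}$,
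\[
E\|\rho_2\|^2\le\tfrac14N[\omega^2R^2]\big([b'^2k/b]+[b'^2]\big)+o(\lambda)=\alpha N[\omega^2R^2]+o(\lambda).
\]
Also $E\|\rho_3\|^2\le n[(\tb-b)^2R^2]$ and $E\ip{\rho_2}{\rho_3}=0$. Now apply (\ref{spec}). Lastly, $N\bb{\dd_1^2R_2^2R_3^2}\le CN[|\omega|^3R^2]=o(\lambda)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{cond}]
\emph{Local variables.} Let $I_0=[W,N-W]$ and $Y=(\xi-w_0^2)/\sqrt\lambda$. In this step symbols are nice, and statements are uniform over points of $I_0$. By (c),
\[
\psi Y(x)=\psi R\tg(x)+\psi z_0(x)+o(1).
\]
Given $g$, the covariances of the variables $\psi z_0(x)$ tend to those of white noise, and their higher cumulants tend to zero. So the joint moments of the $\psi\tg(x)$ and $\psi z_0(x)$ approach those of two independent white noises. In the limit, $Y$ has spectrum $1/b$. It also follows that spatial averages over $I_0$ of local polynomials converge to their Gaussian means, in every moment norm.

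Let $\varrho_x=\psi\tg(x)-\psi AY(x)$, and let $V$ be the kernel of $\psi b$ centered at $x$. Then $\|\dot v_*V\|=o(1)$ and $\mathcal N(V)=-\varrho_x+o(1)$. Apply (\ref{null}) to $V$ and to $\varrho'_{x'}V$, where $\varrho'$ is built from another symbol $\psi'$. This gives
\begin{equation}\label{post}
E[\varrho_x|\xi]=o(1),\qquad E[\varrho_x\varrho'_{x'}|\xi]=[\psi\overline{\psi'}b\,e^{i\omega(x-x')}]+o(1).
\end{equation}
So in a centered local quadratic expression, conditioning on $\xi$ replaces $\tg$ by $AY$ and $z_0$ by $bY$, up to recentering and an error $o(1)$. For $\beta<3$, approximate $q^{(1)},q^{(2)}$ in $L_2$ by finite sums of products of nice symbols. By (b) and (\ref{zz}), this proves the formula for $E\|m_2\|^2$.

Let $S$ be a scalar with bounded moments. At $l$ points far apart, (\ref{post}) and Bessel's inequality give
\[
\sum_i(E[S\varrho_{x_i}|\xi])^2\le(C+o(1))E[S^2|\xi],
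\]
with $C$ independent of $l$. So $E[S\varrho_x|\xi]$ tends to zero in mean square averaged over $I_0$. Approximate the filters in $\rho_1$ by nice ones. Up to an error of arbitrarily small size relative to $\sqrt\lambda$, we obtain
\begin{equation}\label{m1}
m_1=\sqrt{\lambda/N}\;1_{I_0}(kb\,\Xi)Y,\qquad \Xi=\sum_i\big(E[s^1_{\phi_i}|\xi]\,t_i+E[s^2_{Rt_i}|\xi]\,\phi_i\big),
\end{equation}
where the filters $kbt_i$ and $kb\phi_i$ are read as their nice approximants. By the convergence of spatial averages,
\[
E\|m_1\|^2=\lambda E[bk^2\Xi^2]+o(\lambda)=\lambda\sum_lE\big([e_lk\Xi]^2\big)+o(\lambda).
\]
Here the $e_l$ are orthonormal in $\mathcal H$ and span the $bkt_i$ and $bk\phi_i$. Furthermore
\begin{equation}\label{target}
[ek\Xi]=E\big[s^1_{(T^*-1)ke}+s^2_{R(T-1)ke}\,\big|\,\xi\big].
\end{equation}

\emph{Global variables.} Let $s^3_\phi$ be $N^{-1/2}\ip{z_0}{\phi z_0}$, centered given $g$. For even real symbols, the families $s^1,s^2,s^3$ are asymptotically uncorrelated, with covariances $2[\phi\phi']$, $[\phi\phi']$ and $2[\phi\phi']$. For nice even $\phi$ supported in $[-1,1]$, we claim that
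\begin{equation}\label{two}
\mathcal N(N^{-1/2}\chi\phi\tg)=-s^1_\phi+s^2_{RT\phi}+o(1),\qquad\mathcal N(N^{-1/2}\chi\phi z_0)=-s^2_\phi+s^3_{R\phi}+o(1).
\end{equation}
For the first field $V$, the derivative of $s^1_{\phi_i}$ along $V$ tends to $2[\phi_i\phi]$. So $\dot vV=N^{-1/2}(RT\phi)\tg+o(1)$ in norm, and (\ref{zz}) applies.

For the second field, $E[V|g]=0$ and $\operatorname{div}V$ depends only on $g$. Differentiating $E[V|g]=0$ shows that $\operatorname{div}V=-E[\ip{\dot vV}z|g]$. For a band-limited operator $B$ depending on $g$, Hoeffding's decomposition bounds the conditional variance of $\ip{Bz_0}z$ by $C\|B\|^2_{HS}$ w.o.p., since $u\le C\lambda$ w.o.p.\ on $I$. So $\dot v_*$ contributes $O(N^{-1/2})$, by (c). The same bound allows $z$ and $\chi^2$ to be replaced by $z_0$ and $1$. This proves (\ref{two}).

Equip triples of even functions on $[-1,1]$ with the squared norm $2[y_1^2]+[y_2^2]+2[y_3^2]$. By (\ref{null}) and (\ref{two}), the upper limit of the mean square of (\ref{target}) is at most the squared distance from
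\[
y_e=\big((T^*-1)ke,\ R(T-1)ke,\ 0\big)
\]
to the span of all $(\phi,-RT\phi,0)$ and $(0,\phi,-R\phi)$. The orthogonal complement of this span is given by $y_2=2Ry_3$ and $y_1=T^*(R^2y_3)$. It thus consists of the triples $(T^*(kf),2Rbf,bf)$ with $f\in L_2$. Such a triple has squared norm $2\Sigma(f)$, with $\Sigma$ formed from $P_T$, and inner product $2P_T^\circ(e,f)$ with $y_e$. The squared distance is therefore $2\sup_fP_T^\circ(e,f)^2/\Sigma(f)$. Summing over the $e_l$ gives the bound for $E\|m_1\|^2$.

\emph{Cross terms.} By (\ref{m1}) it suffices to show that $\ip{1_{I_0}\psi Y}{\rho_2+\rho_3}$ has mean absolute value $o(\sqrt{N\lambda})$, for nice even $\psi$. Indeed, after division by $\sqrt{N\lambda}$ this variable is bounded in $L_{3/2}$, and the coefficients of $\Xi$ have bounded moments.

For $\rho_3$, replace $1_{I_0}\psi Y$ by $\psi(v_1+z_0)$, with an error of norm $o(\sqrt N)$. Then use that $\tb-b=o(N^{-1/2})$ on the support of $\psi$. For $\rho_2$ and $\beta<3$, we have the spatial average of a cubic polynomial with Gaussian mean zero.

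Let $\beta\ge3$. The expansion of the symbols in the proof of Lemma \ref{res} approximates $\rho_2$, within $\eps\sqrt\lambda$, by $v_1'\cdot(\psi_1\tg+\psi_2z_0)$ with nice odd $\psi_1,\psi_2$. For fixed $t$, the function $v_1'$ differs from its moving average over length $t$ by $o(\sqrt\lambda)$ in norm. Move this average onto the other factor, $1_{I_0}\psi Y\cdot(\psi_1\tg+\psi_2z_0)$, whose Gaussian mean vanishes by parity. The averaged factor has norm at most $(Ct^{-1/2}+o(1))\sqrt N$, while $\|v_1'\|=O(\sqrt\lambda)$. Let $t\to\infty$ and then $\eps\to0$.
\end{proof}

\end{document}
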